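# StacKAT with Unknown Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equivalence of StacKAT programs is decidable. We ask what happens when part of the network is unknown: which equations with program variables hold for every choice of programs? For every packet format with at least two values, we show that this problem is $\Pi^0_1$-complete, already for inequalities $x^*\le f(x)$ with $f$ a cubic polynomial in one variable. These laws therefore have no recursively enumerable axiomatization. Decidability returns if we add an empty-stack test to the language, or if the equation leaves one value unused. For a fixed format, the first variant is coNEXPTIME-complete and the second is in PSPACE. Both are EXPSPACE-complete when the format is part of the input. Finally, we give a push-pop law that holds in every format but does not follow from Kleene algebra, even together with all valid equivalences of push-pop programs.

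## 1 Introduction

StacKAT, due to Jacobs et al. [11], extends the network language NetKAT [1] with a stack. Its programs are regular expressions over commands that inspect and modify a packet:

$$e ::= 0\mid 1\mid e_1+e_2\mid e_1\cdot e_2\mid e^*\mid g=v\mid g\leftarrow v\mid \mathsf{push}(v)\mid\mathsf{pop}(v).$$

Here $g$ ranges over a finite set $F$ of header fields and $v$ over a finite set $V$ of values. We call $(F,V)$ the *format*. Jacobs et al. decide equivalence of programs, and they axiomatize it for the push-pop fragment, where $F=\emptyset$.

Both results assume that the whole network is known. Often it is not. A tunnel should work whichever provider carries it, and a compiler optimization should be correct whichever code it is applied to. Such claims are equations containing *program variables*. We call an equation a *law* if it holds whenever programs are substituted for its variables. For example,

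$$\mathsf{push}(a)\cdot(\mathsf{pop}(a)\cdot x\cdot\mathsf{push}(a))^*\cdot\mathsf{pop}(a)=x^*\tag{1}$$

says that a label which is removed and restored at each hop has no effect, whatever the forwarding policy $x$ does.

This paper asks whether the laws of StacKAT can be decided, or at least axiomatized. There is reason to expect so. For regular languages, one decides laws by treating variables as fresh letters. For dup-free NetKAT, a format admits only finitely many inequivalent programs, so one can try them all.

For StacKAT the answer is no. A program cannot recognize an empty stack, so whatever it does to one stack it can also do with more data underneath. An equation can exploit this to replay steps of the unknown program at a different depth and measure them. Such measurements suffice to simulate two counters. The same explanation suggests a remedy: the problem becomes decidable once unknown programs can find the bottom of the stack.

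**Contributions.** Throughout, $|V|\ge2$.

- In every format, the laws are $\Pi^0_1$-complete, even those of the form $x^*\le f(x)$ with $f$ a cubic polynomial (Section 3).
- With an empty-stack test, the laws are coNEXPTIME-complete for each fixed format, and EXPSPACE-complete in general (Section 4).
- Laws that leave a value unused persist in all larger formats. They are PSPACE-complete for each fixed format with $|V|\ge3$, and EXPSPACE-complete in general (Section 5).
- An explicit push-pop law holds in every format, but is not derivable in Kleene algebra from the valid equivalences of push-pop programs (Section 6).

Lemmas are proved in the appendix.

## 2 A Tour of StacKAT Laws

A packet $\langle h,s\rangle$ consists of a header $h\in V^F$ and a stack $s\in V^*$, which we write **with its top on the right**. Programs denote relations on packets, with $+$, $\cdot$ and ${}^*$ interpreted as union, composition and reflexive transitive closure. We abbreviate $\mathsf{push}(v)$ to $v$ and $\mathsf{pop}(v)$ to $\bar v$. Thus $v$ takes $s$ to $sv$, and $\bar v$ takes $sv$ to $s$. For a word $u=v_1\cdots v_k$, put $\bar u=\bar v_k\cdots\bar v_1$. Fix distinct values $a,b$, and let

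$$\Sigma=\sum_{v\in V}v,\qquad\bar\Sigma=\sum_{v\in V}\bar v,\qquad\top=\bar\Sigma^*\Sigma^*,\qquad e^+=ee^*.$$

The program $\alpha_h$ tests that the header is $h$, and $\beta_h$ sets it to $h$.

A *term* may contain variables, and a *program* is a term without them. A *valuation* $\rho$ assigns a relation to each variable, and hence a relation $[\![e]\!]\rho$ to each term. We write $e\le f$ for $e+f=f$. As an equation amounts to two inequalities, it suffices to decide inequalities.

A term $e$ has a nondeterministic automaton $\mathcal A_e$ with a set $Q_e$ of $O(|e|)$ states, whose edges are labeled by $1$, commands or variables. A *run* follows edges while updating a packet accordingly. The relation $[\![e]\!]\rho$ consists of the input-output pairs of the accepting runs.

### 2.1 Locality

A relation is *local* if, whenever it relates $\langle h,s\rangle$ to $\langle h',t\rangle$, it also relates $\langle h,ws\rangle$ to $\langle h',wt\rangle$ for every $w$. Let $\mathsf{StacKAT}_{\varepsilon}$ be StacKAT with one more command, $\mathsf{empty}$, which passes exactly the packets whose stack is empty. This command is not local. In laws of $\mathsf{StacKAT}_\varepsilon$, both the terms and the substituted programs may use it.

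**Lemma 2.1.** *Every StacKAT program is local. An inequality is a law of StacKAT iff it holds under all valuations by local relations. It is a law of $\mathsf{StacKAT}_\varepsilon$ iff it holds under all valuations.*

### 2.2 Why Laws Hold

Take $F=\emptyset$ and $V=\{a,b\}$. Law (1) follows from Kleene algebra (KA) and $a\bar a=1$. The next three laws hold for less familiar reasons.

**Case analysis.** Let $T=\bar a^*\bar b\,b\,a^*$ and $U=\bar a^++a^+$. The program $T$ resizes a block of $a$'s that lies on a $b$. Either it changes nothing or it acts like $U$. Applying this to both occurrences of $T$ gives

$$TxT\le TxU+x+UxT.\tag{2}$$

The argument works for every relation $x$ in every format.

**Exhausting the values.** The law $x\le(\bar a+\bar b)^*(a+b)^*$ holds for every relation $x$. It fails once the format has a third value.

**Locality.** Consider

$$x\le a\,x\,\bar a+\bar\Sigma^*\bar b\,\top+\top\, b\,\Sigma^*.$$

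The last two summands cover all pairs of stacks in which $b$ occurs. If $x$ takes $a^m$ to $a^n$, it also takes $a^{m+1}$ to $a^{n+1}$, so the first summand covers the remaining pairs. This is a law of StacKAT, but it fails for $x=\mathsf{empty}$.

## 3 Undecidability of Laws

A *cubic polynomial* is a finite sum of terms $p_0xp_1\cdots xp_l$ with $0\le l\le3$, where the $p_i$ are programs. The $p_i$ may contain loops, but $x$ does not occur inside one.

**Theorem 3.1.** *Fix a format with $|V|\ge2$. It is $\Pi^0_1$-complete to decide, given a cubic polynomial $f$, whether $x^*\le f(x)$ is a law of StacKAT.*

We first treat $F=\emptyset$. The left-hand side will guess a halting computation of a counter machine, and the right-hand side will catch every incorrect guess.

### 3.1 Computations as Sequences of Stacks

A *two-counter machine* has an initial state, a halting state, and finitely many transitions. Each transition has a source state, a target state, guards $\gamma_1,\gamma_2\in\{\{0\},\mathbb N_{>0}\}$ and updates $\delta_1,\delta_2\in\{-1,0,1\}$, where $\delta_j\ge0$ if $\gamma_j=\{0\}$. It is enabled when each counter $c_j$ lies in $\gamma_j$, and it adds $\delta_j$ to $c_j$. Whether a nonempty computation leads from the initial state with zero counters to the halting state is $\Sigma^0_1$-complete [16].

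From a machine we build a graph $G$. It has a node $0$, three nodes $\tau_0,\tau_1,\tau_2$ for each transition $\tau$, and these edges:

- $0\to\tau_0$, if $\tau$ leaves the initial state and both its guards are $\{0\}$;
- $\tau_0\to\tau_1\to\tau_2$;
- $\tau_2\to\tau'_0$, if $\tau'$ starts where $\tau$ ends;
- $\tau_2\to0$, if $\tau$ enters the halting state.

Number the nodes $0,\dots,r-1$. A stack is *well formed* if it is $a^nb^ka^i$ with $k\ge1$ and $i<r$. We call $n$ its *level*, $k$ its *key* and $i$ its *node*.

The counters are stored in turn, as distances below a reference level $N$. If $\tau$ fires with counters $c_1,c_2$, the levels at $\tau_0,\tau_1,\tau_2$ should be $N$, $N-c_1$, $N-c_2$. The key ties each step to the next.

A *rule* is a sequence of nodes $i_0\cdots i_l$ together with a set $D\subseteq\mathbb Z$. It requires that, along consecutive stacks with these nodes, the *drop* (first level minus last level) lies in $D$. We use the following rules for all $\tau,\tau'$, with the guards and updates of $\tau$.

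| Nodes | Allowed drops |
|---|---|
| $i\ j$, not an edge of $G$ | $\emptyset$ |
| $0\ \tau_0$ | $\{0\}$ |
| $\tau_0\ \tau_1$ | $\gamma_1$ |
| $\tau_0\ \tau_1\ \tau_2$ | $\gamma_2$ |
| $\tau_0\ \tau_1\ \tau_2\ \tau'_0$ | $\{0\}$ |
| $\tau_1\ \tau_2\ \tau'_0\ \tau'_1$ | $\{\delta_1\}$ |
| $\tau_2\ \tau'_0\ \tau'_1\ \tau'_2$ | $\{\delta_2\}$ |

### 3.2 Detecting Errors

**Wrong endpoints.** Let $R$ be a regular expression for the words $\bar uv$ such that $u,v\in V^*$ have no common nonempty prefix and $(u,v)\ne(b,ab)$. This set is regular, since the first condition only forbids factors $\bar cc$. Put

$$f_0=R+\sum_{c\ne a}\bar\Sigma^+\bar c\,\top.$$

The pairs outside $R$ are those of the form $(wb,wab)$. The second summand contains such a pair iff $w\notin a^*$. So $f_0$ contains exactly the pairs that are not of the form $(a^Nb,a^{N+1}b)$.

**Malformed stacks.** Put

$$f_1=\bar b\,\bar a^*a^*b^+a^*\cdot x\cdot\Big(\bar a^r+\bar\Sigma^*\bar b\,\bar a^+\bar b+\sum_{c\ne a,b}\bar\Sigma^*\bar c\Big)\top.$$

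From $a^Nb$, the part before $x$ reaches exactly the stacks in $a^*b^+a^*$. The part after $x$ looks for a defect.

**Broken rules.** The program $\theta_i=\bar a^i\bar b\,b\,a^i$ tests that the node is $i$. For each set $D$ in the table, let $\mathsf{out}_D$ be a regular expression for

$$\{a^d\mid d\ge0,\ d\notin D\}\cup\{\bar a^{\,-d}\mid d<0,\ d\notin D\}.$$

It takes $a^{N-d}$ to $a^N$ iff $d\notin D$. The *check* of the rule $(i_0\cdots i_l,D)$ is

$$b^*a^{i_0}\cdot(x\theta_{i_1})\cdots(x\theta_{i_l})\cdot\bar a^{i_l}\bar b^+\cdot\mathsf{out}_D\cdot ab.$$

Starting from $a^Nb$, the check guesses a key and replays $l$ steps from level $N$. It can end in $a^{N+1}b$ only if their drop is forbidden.

Let $f$ be the sum of $f_0$, $f_1$ and all checks. This is a cubic polynomial.

**Lemma 3.2.** *If a local relation refutes $x^*\le f$, then the machine halts.*

**Lemma 3.3.** *If the machine halts, then a deterministic loop-free program refutes $x^*\le f$.*

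### 3.3 Undecidability for Full StacKAT

*Proof of Theorem 3.1.* Non-laws can be enumerated by trying all substitutions and deciding each instance [11]. For $F=\emptyset$, hardness follows from Lemmas 2.1, 3.2 and 3.3.

For general $F$, fix a header $h_0$. Let $\alpha=\alpha_{h_0}$, let $\alpha'=\sum_{h\ne h_0}\alpha_h$, and let $\top'=(\sum_h\beta_h)\top$, the full relation. Consider the cubic polynomial

$$f'(x)=f(\alpha x\alpha)+\alpha'\top'+\top'x\,\alpha'\top'.$$

If a push-pop program $p$ refutes $x^*\le f$, then $\alpha p$ refutes $x^*\le f'$. Conversely, in a counterexample to $x^*\le f'$, the input has header $h_0$ and $x$ outputs no other header. Restricting $x$ to header $h_0$ then gives a local relation on stacks that refutes $x^*\le f$. ∎

A $\Pi^0_1$-complete set is not recursively enumerable, so we obtain the following.

**Corollary 3.4.** *In a format with $|V|\ge2$, no recursively enumerable proof system is sound and complete for the one-variable laws of StacKAT.*

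By Lemma 3.3, both results persist if the unknown component is required to be deterministic and loop-free.

## 4 Decidability with an Empty-Stack Test

In $\mathsf{StacKAT}_\varepsilon$, variables range in effect over all relations. We shrink a counterexample to $e\le f$ in two steps, bounding first the number of its pairs and then the information needed about their stacks.

### 4.1 Bounding the Number of Pairs

Color each packet by the set of states in which $\mathcal A_f$ can reach it. A variable step can then be redirected to any packet of the same color without helping $f$. This argument is unavailable for local relations, where each new pair brings infinitely many others with it.

**Lemma 4.1.** *If some valuation refutes $e\le f$, then so does one with at most $|Q_e|\cdot2^{|Q_f|}$ pairs in total.*

### 4.2 Summarizing Stacks

Let $C=(Q_e\uplus Q_f)\times V^F$, so that a configuration of either automaton is an element of $C\times V^*$. A run is *plain* if it uses neither variables nor $\mathsf{empty}$. The *summary* of a nonempty word $u$ records, for all $s,t\in\{\varepsilon,u\}$ and $q,q'\in C$, whether there is a plain run from $(q,s)$ to $(q',t)$. It has $4|C|^2$ bits.

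A *skeleton* is a finite set $W$ of stacks that contains $\varepsilon$ and is closed under longest common prefixes. Any $k\ge1$ stacks lie in a skeleton of size at most $2k$. A *link* with label $u$ is a pair $(w,wu)$ of elements of $W$, where $w$ is the longest proper prefix of $wu$ in $W$. The links form a tree in which sibling labels start with different values. Conversely, every tree labeled in this way describes a skeleton.

Define a graph $G_W$ on $C\times W$ with three kinds of edges:

1. $(q,w)\to(q',w)$, if there is a plain run from $(q,\varepsilon)$ to $(q',\varepsilon)$;
2. $(q,ws)\to(q',wt)$, if $(w,wu)$ is a link and the summary of $u$ records a run from $(q,s)$ to $(q',t)$;
3. the $\mathsf{empty}$ steps at the stack $\varepsilon$.

**Lemma 4.2.** *There is a variable-free run from one configuration in $C\times W$ to another iff there is a path between them in $G_W$. The same holds for plain runs and paths without edges of the third kind.*

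**Lemma 4.3.** *The edges of the first kind and the summaries of single values can be computed in time polynomial in $|C|$ and the input size. So can the summary of $uv$, given those of $u$ and $v$. Every nonempty word shares its first value and its summary with a word of length at most $2^{4|C|^2}$.*

### 4.3 Computational Complexity

**Lemma 4.4.** *In every fixed format with $|V|\ge2$, the one-variable laws of $\mathsf{StacKAT}_\varepsilon$ are coNEXPTIME-hard.*

**Theorem 4.5.** *The laws of $\mathsf{StacKAT}_\varepsilon$ are coNEXPTIME-complete for each fixed format with $|V|\ge2$. They are EXPSPACE-complete when the format is part of the input.*

*Proof.* We search for a counterexample to $e\le f$ nondeterministically.

1. Guess a tree $W$ with at most $4|Q_e|2^{|Q_f|}+4$ nodes.
2. Guess the label of each link value by value, up to the length in Lemma 4.3, retaining only its first value and its summary. Verify that siblings have different first values.
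3. Guess an input packet, an output packet and a valuation, all within $V^F\times W$.
4. Add the resulting variable steps to $G_W$. Accept if, in this graph, $\mathcal A_e$ connects the input to the output and $\mathcal A_f$ does not.

By Lemmas 2.1 and 4.1–4.3, some branch accepts iff $e\le f$ is not a law. The space used is polynomial in $|C|$, $2^{|Q_f|}$ and the input size, so the problem is in EXPSPACE by Savitch's theorem. In a fixed format, $|C|$ is linear in the input size, and every branch takes exponential time.

The lower bounds are Lemma 4.4 and the EXPSPACE-hardness of program equivalence [11]. ∎

## 5 Decidability with a Spare Value

We return to StacKAT without $\mathsf{empty}$. A value $c\in V$ is *spare* for $e\le f$ if it occurs in neither term. An unknown program can use it to mark the bottom of the stack, and can keep a private step counter beneath the mark. This forces $f$ to invoke the unknowns exactly as $e$ does.

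The *profile* of a pair of packets $(\sigma,\sigma')$ is the relation on $Q_e\uplus Q_f$ given by the variable-free runs from $\sigma$ to $\sigma'$. A *trace* is a sequence $P_0x_1P_1\cdots x_kP_k$ of profiles and variables. An automaton *accepts* this trace if it can get from an initial to a final state by following a pair of $P_0$, an $x_1$-edge, a pair of $P_1$, and so on.

**Lemma 5.1.** *If $e\le f$ has a spare value, the following are equivalent.*

1. *It is a law of StacKAT in the format $(F,V)$.*
2. *Every trace accepted by $\mathcal A_e$ is accepted by $\mathcal A_f$.*
3. *It holds under all valuations in every format $(F',V')$ with $F'\supseteq F$ and $V'\supseteq V$.*

In particular, to learn whether a law survives every extension of the format, it suffices to test it with one fresh value.

**Theorem 5.2.** *The laws of StacKAT that have a spare value are decidable in PSPACE for each fixed format with $|V|\ge2$, and are PSPACE-complete if $|V|\ge3$. They are EXPSPACE-complete when the format is part of the input.*

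*Proof.* Guess a trace one element at a time, maintaining the sets of states reachable in the two automata. To generate a profile, guess two headers and two nodes of a skeleton with at most four nodes, summarize its links as before, and apply Lemma 4.2. This uses space polynomial in $|C|$ and the input size. The upper bounds follow from Lemma 5.1 and Savitch's theorem.

If $|V|\ge3$, push-only programs over $a,b$ leave a value spare. Their equivalence is that of regular expressions, which is PSPACE-hard. For EXPSPACE-hardness, take two programs over $(F,V)$, add a fresh value $c$, and prefix both programs with a test that every field lies in $V$. They then act only on the part of the stack above the last $c$, so they are equivalent iff the original programs are. ∎

## 6 Axiomatization and Incompleteness

Corollary 3.4 says nothing about the decidable class of Section 5. One might hope to prove these laws by combining KA [12] with a complete axiomatization for programs, such as that of Jacobs et al. We show that this fails for law (2).

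Let $F=\emptyset$, and let $K$ be the Kleene algebra of relations denoted by programs over $V$. It is closed under converse $B\mapsto B^\smile$, which reverses a program and exchanges pushes with pops.

**Theorem 6.1.** *For $|V|\ge2$, law (2) fails in some Kleene algebra that has $K$ as a subalgebra. Hence it is not derivable from the KA axioms and all valid equations between push-pop programs.*

Expanding the stars shows that (2) holds in every star-continuous KA with $\bar aa\le1$ and $\bar bb\le1$. So our model must satisfy the induction axioms without being star-continuous. The idea is that the case analysis behind (2) refers to the intersection of $T$ with $1$, which the language cannot express.

### 6.1 Types of Programs

Fix a nonprincipal ultrafilter on the set of factorials, and say that a statement holds for *most* $n$ if it holds on a set in the ultrafilter. For $B\in K$, define four properties by requiring that, for most $n$, $B$ contains the indicated pair:

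$$\mathsf E:(ba^n,ba^n),\qquad\mathsf G:(ba^n,ba^{2n}),\qquad\mathsf E^\circ:(a^n,a^n),\qquad\mathsf G^\circ:(a^n,a^{2n}).$$

Let $\mathsf Z$ mean "$\mathsf E^\circ$ or $\mathsf G^\circ$". The *type* $\varphi(B)$ is the set of those properties among $\mathsf E,\mathsf G,\mathsf Z$ that $B$ has. We have $\varphi(0)=\emptyset$ and $\varphi(B+B')=\varphi(B)\cup\varphi(B')$. The programs $T$, $1$ and $U$ are their own converses, and their types are

$$\mathbf t=\{\mathsf E,\mathsf G\},\qquad\mathbf o=\{\mathsf E,\mathsf Z\},\qquad\mathbf u=\{\mathsf G,\mathsf Z\}.$$

**Lemma 6.2.** *No type has exactly one element.*

We represent a formal sum $\sum_iB_ixC_i$ by a finite set $m$ of pairs $(B_i,C_i)\in K\times K$. For $k,k'\in K$, put

$$kmk'=\{(kB,Ck')\mid(B,C)\in m\},\qquad|m|=\bigcup_{(B,C)\in m}B\times C.$$

Call $m$ *light* if, for each $(B,C)\in m$, the pair $(\varphi(B),\varphi(C^\smile))$ has an empty component or is one of

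$$(\mathbf t,\mathbf u),\qquad(\mathbf o,\mathbf o),\qquad(\mathbf u,\mathbf t).$$

The right-hand side of (2) is light and its left-hand side is not. The main lemma says that induction cannot bridge this difference.

**Lemma 6.3.** *Let $k,p\in K$. If $|pm|\subseteq|m|$ and $kp^jm$ is light for every $j\ge0$, then $kp^*m$ is light.*

### 6.2 The Countermodel

*Proof of Theorem 6.1.* Write $m\preceq m'$ if $|m|\subseteq|m'|$ and, for all $k,k'\in K$, lightness of $km'k'$ implies lightness of $kmk'$. Let $M$ be the partial order induced by this preorder. It has least element $\emptyset$, and union gives its joins, which we write as $+$.

The two actions of $K$ are monotone, associative and unital, and they commute. They preserve finite joins in $M$. They also preserve finite sums in $K$. Indeed, by Lemma 6.2, $\{(B+B',C)\}$ is light iff both $\{(B,C)\}$ and $\{(B',C)\}$ are, and $\{(0,C)\}$ is always light. The same holds on the right.

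Next,

$$pm\preceq m\implies p^*m\preceq m.\tag{3}$$

Assume $pm\preceq m$. Then $p^jm\preceq m$ for all $j$, so $|p^*m|\subseteq|m|$. If $kmk'$ is light, so is every $kp^jmk'$, and Lemma 6.3 applied to $mk'$ shows that $kp^*mk'$ is light. This proves (3). Its mirror image follows because $(B,C)\mapsto(C^\smile,B^\smile)$ preserves lightness and exchanges the two actions.

Give $K\times M$ the componentwise sum, and put

$$(k,m)(k',m')=(kk',\ km'+mk'),\qquad(k,m)^*=(k^*,\ k^*mk^*).$$

This is an idempotent semiring with unit $(1,\emptyset)$. The unfolding axioms hold because $1+kk^*=k^*=1+k^*k$. For left induction, suppose $(k,m)(k',m')\le(k',m')$. Then $kk'\le k'$, $km'\preceq m'$ and $mk'\preceq m'$. Hence $k^*k'\le k'$ and, by (3),

$$k^*m'+k^*mk^*k'\preceq k^*m'\preceq m'.$$

This says that $(k,m)^*(k',m')\le(k',m')$. Right induction is symmetric. So $K\times M$ is a Kleene algebra, and $k\mapsto(k,\emptyset)$ embeds $K$ in it.

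Take $x=(0,\{(1,1)\})$. Law (2) would give $\{(T,T)\}\preceq\{(T,U),(1,1),(U,T)\}$. But the second set is light and the first is not. ∎

## 7 Related Work

**StacKAT and NetKAT.** Jacobs et al. [11] show that program equivalence is PSPACE-complete for the push-pop fragment and EXPSPACE-complete in general. They conjecture that KA with their three basic stack axioms is incomplete for programs. Theorem 6.1 concerns terms with a variable and does not settle that conjecture. Parametric NetKAT [20] also has unknowns, but they range over finitely many field values. We know of no earlier study of StacKAT equations with program variables.

**Open and Closed Equations.** The gap between an equation and its closed instances is the subject of $\omega$-completeness [10]. For straight-line programs over a single value, laws without constants are the identities of the bicyclic monoid, which are decidable [6]. Pous and Wagemaker [18] treat relational laws involving a constant for the full relation. In StacKAT that relation is itself a program.

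**Parametric Counter Automata.** Göller et al. [9] prove that EF model checking is undecidable for one-counter automata with unknown numerical updates, using Hilbert's tenth problem. Our unknown is a whole program, and the reduction instead uses locality to compare its consecutive steps.

**Automata Techniques.** Coloring by sets of states, as in Lemma 4.1, follows the connection between path queries and constraint satisfaction found by Calvanese et al. [5]. Summaries adapt Shepherdson's treatment of two-way automata [19]. The traces of Section 5 resemble Brookes's transition traces [4].

**Kleene Algebra with Hypotheses.** Closed-language models describe the consequences of hypotheses in continuous algebras [7, 17]. Induction is known to be weaker than star-continuity for Horn sentences [13], even under commutativity hypotheses [2]. Kuznetsov [14] gives an explicit separation in the presence of residuals. Law (2) separates the two under the stack hypotheses, within a decidable class. Our model uses Kleene modules [15] and the standard extension of a semiring by a bimodule. Lightness is modeled on the tensor product of semilattices [8], applied to the five-element lattice of types.

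## 8 Future Work

Our undecidability proof uses two values and a cubic polynomial. We have not treated a single value, or polynomials of degree one or two. It also remains open whether finitely many additional rules prove all laws that have a spare value. By Theorem 6.1, such rules must go beyond equations between programs.

## A Proofs

**Proof of Lemma 2.1.** The StacKAT commands are local, and the regular operations preserve locality.

Suppose a pair lies in $[\![e]\!]\rho\setminus[\![f]\!]\rho$. A run of $\mathcal A_e$ witnessing it uses finitely many pairs of each $\rho(x)$. By monotonicity, any smaller valuation that keeps these pairs is still a counterexample.

The program $\alpha_h\bar s\,t\,\beta_{h'}$ denotes the least local relation containing $(\langle h,s\rangle,\langle h',t\rangle)$. The program $\alpha_h\bar s\cdot\mathsf{empty}\cdot t\,\beta_{h'}$ denotes this pair alone. Finite sums of the former give the required programs when $\rho$ is local, and finite sums of the latter do so in general. ∎

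**Proof of Lemma 3.2.** Let $X$ be the local relation. The refuting pair is not in $f_0$, so it is $(a^Nb,a^{N+1}b)$ for some $N$. Take an $X$-path $s_0,s_1,\dots$ between these stacks.

*Every $s_j$ is well formed.* This holds for $s_0$. Suppose it holds for $s_j$. The refuting pair is not in $f_1$, so $s_{j+1}$ uses only $a$ and $b$, has no factor in $ba^+b$, and does not end in $a^r$. It remains to exclude $s_{j+1}\in a^*$. In that case locality gives $(a^rs_j,a^rs_{j+1})\in X$, which $f_1$ detects, since $a^rs_{j+1}$ ends in $a^r$.

Write $n_j$ and $i_j$ for the level and node of $s_j$.

*If $n_j\le N$, then each rule with nodes $i_j\cdots i_{j+l}$ is obeyed at position $j$.* Put $a^{N-n_j}$ beneath $s_j,\dots,s_{j+l}$. By locality the result is an $X$-path with the same nodes and drop, starting at level $N$. If the drop were forbidden, the check of the rule could follow this path and would contain the refuting pair.

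Let $J>0$ be least with $i_J=0$. It exists because the endpoints differ and both have node $0$. We show by induction on $j<J$ that $n_j\le N$ and that $i_j\to i_{j+1}$ is an edge of $G$. The second claim follows from the first by the rule for non-edges. For the first, $n_0=N$. If $j>0$, then $i_0\cdots i_j$ is a path from $0$ to some $\tau_0$, $\tau_1$ or $\tau_2$. It therefore ends with the nodes of a rule in rows two to five of the table. These rules allow only nonnegative drops, so $n_j\le N$.

Thus $i_0\cdots i_J$ is a path of $G$ along which all rules hold. It spells a sequence of matching transitions from the initial state to the halting state. Every node $\tau_0$ on it has level $N$. For each transition in the sequence, let $c_1$ and $c_2$ be $N$ minus the levels at $\tau_1$ and $\tau_2$. These numbers satisfy the guards, so they are initially zero. By the last two rules they change by $\delta_1$ and $\delta_2$ from one transition to the next. This is a halting computation. ∎

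**Proof of Lemma 3.3.** A halting computation gives a path $i_0\cdots i_J$ of $G$ from $0$ to $0$. Let $N$ exceed all its counter values. Put $n_0=N$, and assign levels $n_j\ge1$ for $0<j<J$ as in Section 3.1. Define

$$s_j=a^{n_j}b^{j+1}a^{i_j}\quad(j<J),\qquad s_J=a^{N+1}b,\qquad p=\sum_{j<J}\bar s_j\,s_{j+1}.$$

The sequence $s_0,\dots,s_J$ obeys all rules. No $s_j$ with $j<J$ is a suffix of another, so $p$ is deterministic. The pair $(s_0,s_J)$ lies in $p^*$ and not in $f_0$.

Since $n_j\ge1$, the only stacks in $a^*b^+a^*$ to which summand $j$ applies are those of the form $a^ds_j$. It takes them to the well-formed stacks $a^ds_{j+1}$. So $f_1(p)$ has no output on $s_0$.

For the same reason, the occurrences of $p$ in a check execute consecutive summands. The only alternative would be summand $J-1$ followed by summand $0$, but no rule has node $0$ in its interior. Hence the check replays a segment of the sequence that has the nodes of its rule, and the drop $d$ of this segment lies in $D$. If $\bar b^+$ removes the whole key, the stack becomes $a^{N-d}$, which $\mathsf{out}_D$ does not take to $a^N$. Otherwise the output contains at least two $b$'s. In neither case is the output $s_J$. ∎

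**Proof of Lemma 4.1.** Let $(\sigma_0,\sigma_1)\in[\![e]\!]\rho\setminus[\![f]\!]\rho$. The *color* $\lambda(\sigma)\subseteq Q_f$ is the set of states in which $\mathcal A_f$, started on $\sigma_0$, can hold the packet $\sigma$. Let $\rho'(x)$ consist of all $(\sigma,\sigma')$ such that every $x$-edge leaving $\lambda(\sigma)$ ends in $\lambda(\sigma')$.

Then $\rho(x)\subseteq\rho'(x)$, and the set of reachable configurations of $\mathcal A_f$ is still closed under steps. So $(\sigma_0,\sigma_1)$ is also a counterexample under $\rho'$.

Choose a witnessing run of $\mathcal A_e$ under $\rho'$ with the fewest variable steps. Suppose two of these steps end in the same state, with packets of the same color. Membership in $\rho'(x)$ depends only on colors, so the earlier step can be redirected to the target of the later one. This contradicts minimality. Hence there are at most $|Q_e|2^{|Q_f|}$ variable steps, and we keep only the pairs they use. ∎

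**Proof of Lemma 4.2.** Paths give runs by locality. Conversely, cut a run at each configuration whose stack is in $W$. A piece consisting of a single step is an edge of $G_W$. A longer piece is plain, since $\varepsilon\in W$, and its interior stacks lie in one connected component $Y$ of the tree $V^*$ with $W$ removed.

The parent $w$ of the shortest stack in $Y$ belongs to $W$. At most one other element of $W$ is adjacent to $Y$. For two such elements would be incomparable, and their longest common prefix would lie both in $Y$ and in $W$. If there is one, it is $wu$ for a link $(w,wu)$.

So the piece starts and ends at $w$ or $wu$, and all its stacks extend $w$. Removing $w$ from them shows that it is an edge of the first or second kind. ∎

**Proof of Lemma 4.3.** The first claim is an instance of reachability between configurations of a pushdown system, which takes polynomial time [3]. For the second, apply Lemma 4.2 for plain runs to the skeleton $\{\varepsilon,u,uv\}$. For the third, a longer word has two nonempty prefixes with the same summary. Replacing the longer prefix by the shorter preserves the first value and, by the second claim, the summary. ∎

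**Proof of Lemma 4.4.** The following problem is NEXPTIME-complete (see [21]). We are given a set of tiles, a tile $t_0$, relations $R_1,R_2$ on tiles, and $n\ge1$ in unary. We ask whether the $2^n\times2^n$ grid has a tiling with $t_0$ at $(0,0)$, horizontal neighbors in $R_1$ and vertical neighbors in $R_2$.

First let $F=\emptyset$, and put $L=2^n-1$. The *cell* $(i,j)$ is the stack in $\{a,b\}^{2n}$ that spells $i$ and $j$ in binary. We use the following variables, each with a *permitted* relation on cells:

- $x_1$: $(i,j)\to(i,j+1)$, and $z_1$: $(i,L)\to(i+1,0)$;
- $x_2$: $(i,j)\to(i+1,j)$, and $z_2$: $(L,j)\to(0,j+1)$;
- $y_t$ for each tile $t$: the identity.

Each permitted relation is defined by $O(n^2)$ clauses in the bits of the two cells. For instance, $j'=j+1$ says that some bit of $j$ is zero, and that a bit changes exactly when all lower bits of $j$ are one. The pairs of cells that falsify a clause form a product $S\times S'$, where $S$ and $S'$ have regular expressions of size $O(n)$.

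For a regular set $S$ of stacks, let

$$\mathsf{to}(S)=\bar\Sigma^*\cdot\mathsf{empty}\cdot S,\qquad\mathsf{from}(S)=\bar S\cdot\mathsf{empty}\cdot\Sigma^*.$$

For a variable $y$, the term $\mathsf{to}(S)\,y\,\mathsf{from}(S')$ denotes the full relation if $\rho(y)$ meets $S\times S'$, and the empty relation otherwise. Let $f$ be the sum of:

- these terms, for each variable and each of its clauses;
- these terms, for each variable, with $S$ the cells and $S'$ the non-cells;
- the terms $\top y_ty_{t'}\top$ for $t\ne t'$.

Let $e=e_1e_2$, where

$$e_d=\mathsf{to}(\{(0,0)\})\cdot y_{t_0}\cdot\Big(z_d+\sum_{(t,t')\in R_d}y_t\,x_d\,y_{t'}\Big)^*\cdot\mathsf{from}(\{(L,L)\}).$$

Both terms have polynomial size. Since $f$ is always full or empty, a valuation refutes $e\le f$ iff it makes $e$ nonempty and $f$ empty.

A tiling gives such a valuation: interpret $x_d$ and $z_d$ by their permitted relations, and $y_t$ by the identity on the cells tiled $t$. Conversely, if $f$ is empty, every variable step from a cell is permitted, and each cell has a $y_t$-loop for at most one $t$. A run of $e_1$ must then traverse the grid row by row, and a run of $e_2$ column by column. The loops that they use define a tiling.

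To reduce to one variable, replace the $k$-th variable by $u_kx\bar u_k$, where $u_k=ba^k$. The product $u_k\bar u_l$ is $1$ if $k=l$ and $0$ otherwise. So every tuple of programs $(p_k)$ is obtained by taking $x=\sum_k\bar u_kp_ku_k$. Finally, if $F\ne\emptyset$, fix a header $h$, replace $x$ by $\alpha_hx\alpha_h$, and prefix both sides with $\alpha_h$. ∎

**Proof of Lemma 5.1.** Let $c$ be the spare value. That (3) implies (1) is immediate.

*(1) implies (2).* Suppose $\mathcal A_e$ accepts $P_0x_1\cdots x_kP_k$, and let $P_i$ be the profile of $(\sigma_i,\sigma_i')$. A variable-free run neither pushes nor pops $c$. As $P_i$ is nonempty, the two stacks agree up to their last $c$, and deleting this part preserves the profile. So we may assume that they contain no $c$.

Choose a value $d\ne c$ and let $w_i=c\,d^{\,i}c$. Write $w\sigma$ for $\sigma$ with $w$ placed beneath its stack. Let $\rho(x)$ be the least local relation containing the pairs

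$$(w_{i-1}\sigma'_{i-1},\ w_i\sigma_i)\qquad\text{for all } i\text{ with }x_i=x.$$

Then $(w_0\sigma_0,w_k\sigma'_k)\in[\![e]\!]\rho$. By (1) and Lemma 2.1, $\mathcal A_f$ has an accepting run between these packets.

If $s$ and $s'$ contain no $c$, then $w_js'$ is a suffix of $w_is$ only when $i=j$ and $s=s'$. By induction along the run, every stack therefore has the form $w_is$ with no $c$ in $s$. Moreover, the only variable step from such a stack is the $x_{i+1}$-step from $w_i\sigma_i'$ to $w_{i+1}\sigma_{i+1}$. So the run takes these $k$ steps in order. Its variable-free parts stay above the words $w_i$ and follow pairs of $P_i$. Hence $\mathcal A_f$ accepts the trace.

*(2) implies (3).* We first show that a larger format has no new nonempty profiles. Let $\pi$ be the map on packets that erases the new fields and replaces the new values by $c$. A sequence of commands from $e$ and $f$ is executable on $\sigma$ iff it is executable on $\pi(\sigma)$, and its effect commutes with $\pi$. Also, $\pi$ is injective on the packets reachable from a given $\sigma$ by such sequences. This is because the new fields, and all places that hold $c$ or a new value, are still as they were in $\sigma$. So if the profile of $(\sigma,\sigma')$ is nonempty, it equals the profile of $(\pi(\sigma),\pi(\sigma'))$.

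Now take any valuation in the larger format and an accepting run of $\mathcal A_e$. Its variables and the profiles of the parts between them form a trace accepted by $\mathcal A_e$, and hence by $\mathcal A_f$. This yields an accepting run of $\mathcal A_f$ with the same variable steps and the same endpoints. ∎

**Two pumping facts.** Consider the automaton of a push-pop program. Call a run *deep* if it visits the empty stack. A run from $ba^n$ to $ba^{n'}$ that is not deep is a run from $a^n$ to $a^{n'}$ with $b$ placed beneath it.

**(A)** *For most $n$, there is a deep accepting run from $ba^n$ to $ba^n$ iff there is one from $ba^n$ to $ba^{2n}$.*

**(B)** *Suppose the automaton has at most $r$ states, $r!$ divides $n$, and an accepting run from $a^n$ to $a^n$ visits $a^{n-r}$. Then there is an accepting run from $a^n$ to $a^{2n}$.*

Let $\Delta_v$ be the relation on states given by the runs from $\varepsilon$ to $v$. Cutting at the last visits to $b,ba,ba^2,\dots$ shows that the runs from $\varepsilon$ to $ba^j$ give the relation $\Delta_b\Delta_a^j$. Relations on states form a finite monoid, so $\Delta_a^n=\Delta_a^{2n}$ for most $n$. This proves (A).

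In (B), the part of the run after its last visit to $a^{n-r}$ gives a $\Delta_a$-path of length $r$. This path contains a cycle of some length $l\le r$. Traversing the cycle $n/l$ more times gives the required run.

**Proof of Lemma 6.2.** By locality, $\mathsf E^\circ$ implies $\mathsf E$ and $\mathsf G^\circ$ implies $\mathsf G$. So $\mathsf Z$ does not occur alone. If $\mathsf E$ or $\mathsf G$ holds without $\mathsf Z$, its witnessing runs are deep for most $n$. By (A), both $\mathsf E$ and $\mathsf G$ then hold. ∎

**Proof of Lemma 6.3.** For $\mathbf s\in\{\mathbf t,\mathbf o,\mathbf u\}$, let $B_{\mathbf s}$ be the sum of all $B$ with $(B,C)\in m$ and $\varphi(C^\smile)\supseteq\mathbf s$. Checking the five possible types shows that, for every $k'\in K$,

$$k'm\text{ is light}\iff k'B_{\mathbf t}\text{ lacks }\mathsf E,\quad k'B_{\mathbf o}\text{ lacks }\mathsf G,\quad\text{and }k'B_{\mathbf u}\text{ lacks }\mathsf Z.\tag{4}$$

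*Step 1: pairwise sums are invariant.* By Lemma 6.2, the sums $B_{\mathbf t}+B_{\mathbf o}$, $B_{\mathbf t}+B_{\mathbf u}$ and $B_{\mathbf o}+B_{\mathbf u}$ collect exactly those $B$ for which $C^\smile$ has $\mathsf E$, $\mathsf G$ and $\mathsf Z$, respectively. Since $m$ is finite, a single $n$ decides these properties correctly for all its members. So each of the three sums $Y$ is a union of one or two sections

$$\{\xi\mid(\xi,\eta)\in|m|\},$$

where $\eta$ is a fixed pair of stacks. The hypothesis $|pm|\subseteq|m|$ gives $pY\subseteq Y$, and hence $p^*Y=Y$.

Since $km$ is light, (4) and locality now give

$$kp^*(B_{\mathbf t}+B_{\mathbf u})\text{ lacks }\mathsf E^\circ,\qquad kp^*(B_{\mathbf o}+B_{\mathbf u})\text{ lacks }\mathsf G^\circ.\tag{5}$$

In particular, $kp^*B_{\mathbf u}$ lacks $\mathsf Z$.

*Step 2: a failure gives deep runs.* Suppose $kp^*m$ is not light. By (4), either $kp^*B_{\mathbf t}$ has $\mathsf E$ or $kp^*B_{\mathbf o}$ has $\mathsf G$. By (5), the witnessing runs are deep for most $n$.

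Join automata for $k$, $p$, $B_{\mathbf t}$ and $B_{\mathbf o}$ in the usual way into an automaton $\mathcal A$ for $kp^*(B_{\mathbf t}+B_{\mathbf o})$, and let $r$ be its number of states. By (A), for most $n$ it has a deep accepting run from $ba^n$ to $ba^n$.

*Step 3: bounding the number of iterations.* For each state that $\mathcal A$ can reach with empty stack when started on $a^r$, fix one run that does so. Let $j_0$ bound the number of iterations of $p$ begun in these finitely many runs.

Take a run from Step 2 with $n>r$. Up to its first visit to $ba^{n-r}$, it is a run from $a^r$ to $\varepsilon$ with $ba^{n-r}$ placed beneath it. Replace this part by the fixed run to the same state.

If the run has not entered $B_{\mathbf t}$ or $B_{\mathbf o}$ by then, let it finish $k$ or the current iteration of $p$. What remains realizes a pair in $p^*(B_{\mathbf t}+B_{\mathbf o})$. By Step 1, we can replace it by a run of $B_{\mathbf t}$ or $B_{\mathbf o}$.

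The result is an accepting run from $ba^n$ to $ba^n$ that visits $ba^{n-r}$. It passes through $kp^jB$ for some $j\le j_0$ and $B\in\{B_{\mathbf t},B_{\mathbf o}\}$.

*Step 4: contradiction.* There are finitely many possibilities for $j$, for $B$, and for whether the new run is deep. So one of them occurs for most $n$.

If the runs are deep, apply (A) to the automaton for $kp^jB$. It shows that $kp^jB$ has both $\mathsf E$ and $\mathsf G$. By (4), this contradicts the lightness of $kp^jm$.

If they are not deep, remove the bottom $b$ and apply (B) to the part of $\mathcal A$ for $kp^*B$. It shows that $kp^*B$ has both $\mathsf E^\circ$ and $\mathsf G^\circ$, which contradicts (5). ∎
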